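\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\mS}{\mathbb S}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathbb W}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Unconditional Convergence of MMD Flows\\ on the Curved Space of Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hua, Nguyen, Le, Blanchet and Nguyen move one labeled dataset toward another by descending the maximum mean discrepancy (MMD) on the feature-Gaussian manifold. Their convergence theorem assumes a gradient inequality at every iterate. We show that their algorithms need no such assumption once the kernel gives one direction its own bandwidth. For a Gaussian kernel with suitable bandwidths, the particles converge to the target dataset in every dimension, and the loss after $\tau$ steps is $O(\tau^{-2})$. For an explicit mixture of Gaussian kernels, we prove the same rate with constants that are polynomial in the sample size and independent of the dimension, and we allow small noise at every step. The rate is geometric when there is one particle per target atom. With more particles, no smooth kernel improves the exponent $2$ unless particles collide.
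\end{abstract}

\section{Introduction}

A labeled sample can be encoded by its feature vector together with the mean and covariance of its class. A dataset then becomes an empirical distribution on $\Z=\R^m\times\R^n\times\mS^n_{++}$, whose last factor is curved by the Bures metric. Hua et al.~\cite{Hua} transport a source dataset $\rho^0$ toward a target $\varrho$ by Riemannian gradient descent on $\F[\rho]=\frac12\mathrm{MMD}(\rho,\varrho)^2$, with or without injected noise. The loss is not displacement convex, so it is unclear whether the particles arrive.

The main result of \cite{Hua}, Proposition~8, asserts that $\F$ decays provided that
\begin{equation}\label{eq:old}
\lambda\beta_\tau^2\,\F[\rho^\tau]\le\int_\Z\|\Phi^\tau(z)\|_z^2\,\rho^{\tau,\beta_\tau}(\dd z)\qquad\text{for every }\tau .
\end{equation}
Here $\Phi^\tau$ is the descent field and $\rho^{\tau,\beta_\tau}$ is the iterate after adding noise of level $\beta_\tau$. Their result for the noise-free scheme has a similar hypothesis. Such a condition concerns the unknown trajectory and cannot be checked from the data. It goes back to Arbel et al.~\cite{Arbel}, and versions of it remain in recent analyses of finite particle systems \cite{Chen} and of adaptive bandwidths \cite{Kang}.

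Other results avoid it in different settings. For densities on the torus, Chizat et al.~\cite{CCCF} prove global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels. Rosenzweig et al.~\cite{RSW} show that particles driven by energy kernels approach the set of critical points. One can also change the dynamics, by reweighting particles \cite{Gladin} or letting them jump \cite{Desai}. Closest to our work, Logarajah et al.~\cite{LKS} exclude spurious local minima for the Gaussian kernel and atomic targets. Their theorem is one-dimensional, the weights are optimized, and trajectories are not shown to converge. We know of no earlier theorem that takes plain fixed-weight MMD descent with a smooth characteristic kernel to a general empirical target in dimension above one, even in flat space. See Table~\ref{tab}.

\begin{table}[t]
\centering\small
\begin{tabular}{llcl}
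\toprule
Work & Setting & Trajectory hypothesis & Conclusion\\
\midrule
\cite{Arbel,Chen,Kang} & $\R^d$, smooth kernels & yes & decay of the loss\\
\cite{Hua} & $\Z$, smooth kernels & yes & decay of the loss\\
\cite{CCCF} & torus, densities & no & global (Coulomb), otherwise local\\
\cite{RSW} & $\R^d$, energy kernels, particles & no & approach to critical points\\
\cite{LKS} & $\R$, Gaussian, free weights & no & no spurious local minima\\
This paper & $\Z$, smooth anisotropic kernels & no & exact recovery, optimal exponent\\
\bottomrule
\end{tabular}
\caption{Guarantees for MMD descent.}\label{tab}
\end{table}

We keep the algorithms of \cite{Hua} and choose the kernel so that one linear projection dominates it. The particles first sort themselves along this projection, which sends the correct number of them to each target atom. A \L ojasiewicz inequality then brings in all other coordinates. Several ingredients have precedents. Anisotropic costs force monotone matchings in optimal transport \cite{CGS}. Sorting describes the one-dimensional flow of the distance kernel \cite{Duong} and underlies sliced MMD methods \cite{Hertrich}, and smoothed distance kernels were proposed for MMD flows in \cite{Rux}. Zero counting by total positivity \cite{Karlin} and the instability of collisions are used in \cite{LKS}. Splitting the error near each atom into a bias and a variance follows \cite{Chizat}.

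\paragraph{Contributions.}
\begin{itemize}
\item For a Gaussian kernel with one distinguished direction, the Riemannian Euler scheme converges to the target at rate $O(\tau^{-2})$, however far away the source is (Theorem~\ref{thm:gauss}). In particular the covariances do not degenerate, although $\Z$ is incomplete.
\item For a mixture of Gaussian kernels, the noisy scheme obeys an explicit bound whose hypotheses involve only the data, the parameters and the noise (Theorem~\ref{thm:main}). This gives polynomial iteration complexity in the Wasserstein distance (Corollary~\ref{cor:poly}).
\item The exponent $2$ is optimal when particles outnumber target atoms (Proposition~\ref{prop:lower}).
\end{itemize}
The bandwidths depend on the data. We do not claim convergence for an arbitrary kernel.

\paragraph{Notations.} $\mS^n$ and $\mS^n_{++}$ are the symmetric and the positive definite $n\times n$ matrices. We write $|\cdot|$ and $\ip\cdot\cdot$ for Euclidean or Frobenius norms and inner products, and $\|\cdot\|_z$ for the Riemannian norm. The geodesic distance on $\Z$ is $d$, and $\W$ is the associated $2$-Wasserstein distance. The RKHS is $\mathcal H$ and $\mathbf m_\rho$ is the mean embedding of $\rho$. Proofs are collected in Appendix~\ref{app}.

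\section{Labeled Data as a Particle System}\label{sec:setting}

Write $z=(\xi,\Sigma)\in\Z$ with $\xi=(x,\mu)\in\R^{m+n}$. The source and the target are
\[
\rho^0=\frac1N\sum_{i=1}^N\delta_{z_i^0},\qquad \varrho=\frac1N\sum_{i=1}^N\delta_{\bar z_i}.
\]
Repeated points are allowed, so any two finite datasets can be written this way. Let $M\le N$ be the number of distinct target atoms. Few-shot learning corresponds to $M\ll N$.

Let $\mathrm L_\Sigma[V]$ solve $L\Sigma+\Sigma L=V$. We recall from \cite[Section~3]{Hua} the gradient and exponential map:
\begin{align*}
\widetilde\nabla_d f(z)&=(\nabla_\xi f,\ 2G\Sigma+2\Sigma G), & G&=\nabla_\Sigma f,\\
\exp_z(v,V)&=\big(\xi+v,\ (I+L)\Sigma(I+L)\big), & L&=\mathrm L_\Sigma[V].
\end{align*}
The last formula defines a point of $\Z$ whenever $I+L$ is invertible. With a constant step size $s$, the particle algorithm of \cite{Hua} is
\begin{equation}\label{eq:scheme}
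\boxed{\ \tilde z_i^\tau=\exp_{z_i^\tau}(\beta_\tau u_i^\tau),\qquad z_i^{\tau+1}=\exp_{\tilde z_i^\tau}\big(s\,\Phi^\tau(\tilde z_i^\tau)\big),\qquad \Phi^\tau=-\widetilde\nabla_d[\mathbf m_{\rho^\tau}-\mathbf m_\varrho],\ }
\end{equation}
where $\rho^\tau=N^{-1}\sum_i\delta_{z_i^\tau}$ and the free entries of $u_i^\tau\in\R^{m+n}\times\mS^n$ are independent standard Gaussians. The \emph{noise-free scheme} has $\beta_\tau\equiv0$.

Fix a unit vector $\theta\in\R^{m+n}$ and set $\ell(z)=\ip\theta\xi$. We say that $\theta$ \emph{separates the target} if $\ell$ takes distinct values on distinct target atoms. If no feature vector carries two labels, almost every $\theta$ does so. We index the points so that $\ell(z_i^0)$ and $\ell(\bar z_i)$ are both nondecreasing in $i$.

\begin{remark}[A noise term is necessary]
The bound printed in \cite[Proposition~8]{Hua} is a multiple of $\F[\rho^0]$. This cannot hold as stated, because \eqref{eq:scheme} retains the noise. If $\rho^0=\varrho$, then \eqref{eq:old} holds at $\tau=0$, yet $\F[\rho^1]>0$ for $\beta_0>0$ and a Gaussian kernel in $x$. Our bound therefore has an additive noise term.
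\end{remark}

\section{Riemannian Geometry of $\Z$ in Euclidean Coordinates}\label{sec:geometry}

Singular matrices lie at finite Bures distance, so a convergence proof must control the boundary of $\mS^n_{++}$. We do this in two ways.

The first is the factorization $\Sigma=UU^\top$ with $U\in\R^{n\times n}$, as in \cite{BM}. A noise-free step sends $U$ to $(I-2sG)U$, and $\nabla_Uf(UU^\top)=2GU$. Hence the noise-free scheme is ordinary gradient descent with step $s$ on $N\F$ in the variables $(\xi_i,U_i)_{i\le N}$.

The second is a chart that moves the boundary to infinity. For $A\ge1$ put
\begin{equation}\label{eq:chart}
\Psi(z)=\big(A\ell(z),\,w(z)\big),\qquad w(z)=\big(\xi-\ell(z)\theta,\ \Sigma-\Sigma^{-1}\big),
\end{equation}
and let $J_z=\mathrm D\Psi(z)\,\mathrm D\Psi(z)^*$, with the adjoint taken in the Riemannian metric.

\begin{lemma}[Euler steps in the chart]\label{lem:chart}
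The map $\Psi$ is a diffeomorphism from $\Z$ onto $\R\times\theta^\perp\times\mS^n$, and $d(z,z')\le|\Psi(z)-\Psi(z')|$. Suppose that $|w(z)|\le K-1$, $K^3\le A^2$ and $s\le1/(16A^2)$. Then $I\preceq J_z\preceq16A^2I$, and the following hold with an absolute constant $C$.
\begin{enumerate}
\item[i)] Let $f$ be smooth, with $g=\nabla f(\Psi(z))$ satisfying $|g|\le2$. Put $z^+=\exp_z(-s\widetilde\nabla_d(f\circ\Psi)(z))$ and $\delta=\Psi(z^+)-\Psi(z)$. Then the first coordinate of $\delta$ is $-sA^2g_1$, and
\[
|w(z^+)-w(z)|\le CK^3s,\qquad |\delta|^2+|\delta+sJ_zg|\le Cs^2A^2\ip g{J_zg}.
\]
\item[ii)] If $|u|\le1/K$, then $|\Psi(\exp_zu)-\Psi(z)|\le CA^2|u|$.
\end{enumerate}
\end{lemma}

\section{Global Convergence for Maximum Mean Discrepancy}

\subsection{Forward Euler Scheme with a Gaussian Kernel}\label{sec:gauss}

Consider the tensor kernel used in the experiments of \cite{Hua}, with one more bandwidth $a$:
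\begin{equation}\label{eq:kG}
k(z,z')=\exp\big(-a^2(\ell(z)-\ell(z'))^2-\alpha_1|x-x'|^2-\alpha_2|\mu-\mu'|^2-\alpha_3|\Sigma-\Sigma'|^2\big).
\end{equation}

\begin{theorem}[Convergence for the Gaussian kernel]\label{thm:gauss}
Let $\theta$ separate the target. Let $\mathcal K\subset\Z^N$ be a compact set of sources, on each of which $\ell$ takes $N$ distinct values. There is $a_0>0$, and for each $a\in(0,a_0]$ there is $\e>0$, with the following property. For all $\alpha_1,\alpha_2,\alpha_3,s\in(0,\e]$ and every source in $\mathcal K$, the noise-free scheme with kernel \eqref{eq:kG} satisfies
\[
z_i^\tau\to\bar z_i\ \text{ for all }i,\qquad \F[\rho^\tau]=O(\tau^{-2}),\qquad \W(\rho^\tau,\varrho)^2=O(\tau^{-1}).
\]
If $M=N$, both quantities decay geometrically.
\end{theorem}

\begin{remark}[Arbitrary sources]
One injection of noise removes the condition on the source. Fix any source, $\delta>0$ and $\beta_0>0$, and set $\beta_\tau=0$ for $\tau\ge1$. With probability at least $1-\delta$, the perturbed source lies in a fixed compact set of the kind above. The first gradient step moves it by $O(s)$, so the theorem applies to $\rho^1$ with a slightly larger $\mathcal K$. In one-shot learning with $n=1$ and distinct label means, one may take $\ell(z)=\mu$. Then both the algorithm and the kernel are exactly those of \cite{Hua}.
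\end{remark}

\subsection{Noisy Forward Euler Scheme with a Mixture of Gaussian Kernels}\label{sec:main}

The constants in Theorem~\ref{thm:gauss} come from compactness. To make them polynomial we average over bandwidths. The multiquadric function is
\begin{equation}\label{eq:mix}
\varphi(v)=\sqrt{1+|v|^2}-1=\int_0^\infty\big(1-e^{-\lambda|v|^2}\big)\,\nu(\dd\lambda),\qquad \nu(\dd\lambda)=\frac{e^{-\lambda}\,\dd\lambda}{2\sqrt\pi\,\lambda^{3/2}}.
\end{equation}
With the chart \eqref{eq:chart}, it defines the smooth positive definite kernel
\begin{equation}\label{eq:kM}
k(z,z')=\varphi(\Psi(z))+\varphi(\Psi(z'))-\varphi\big(\Psi(z)-\Psi(z')\big).
\end{equation}
By \eqref{eq:mix}, its squared MMD is a mixture of squared Gaussian MMDs, so it vanishes only when the two distributions agree.

The data enter through a radius $D\ge1$ and a gap $\Delta\in(0,1]$:
\begin{equation}\label{eq:data}
\begin{aligned}
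&|\ell(z)|\le D\ \text{ and }\ |w(z)|\le D&&\text{for all source and target points }z,\\
&|\ell(\bar z_i)-\ell(\bar z_j)|\ge\Delta\ \text{ and }\ |\ell(z_i^0)-\ell(z_j^0)|\ge\Delta&&\text{whenever }\bar z_i\ne\bar z_j.
\end{aligned}
\end{equation}
Let $\zeta_\tau=\beta_\tau\max_i|u_i^\tau|$ be the size of the noise at step $\tau$.

\begin{theorem}[Unconditional decay for the noisy scheme]\label{thm:main}
There are absolute constants $C_0$ and $C$ such that the following holds. Assume \eqref{eq:data}, and run \eqref{eq:scheme} with kernel \eqref{eq:kM} and
\[
A\ge\frac{C_0N^4D^3}{\Delta},\qquad 0<s\le\frac1{C_0A^2}.
\]
For every realization of the noise with $\sup_\tau\zeta_\tau\le s/A^4$, the scheme is well defined, and for all $\tau\ge2/s$,
\begin{equation}\label{eq:rate}
\F[\rho^\tau]\le\frac{CN^9D^3}{(s\tau)^2}+\frac{A^4}{s}\max_{\tau/2\le t<\tau}\zeta_t,\qquad \W(\rho^\tau,\varrho)^4\le CN^9D^3\,\F[\rho^\tau].
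\end{equation}
If $M=N$ and there is no noise, then also $\F[\rho^\tau]\le20D\sqrt N\exp\big(-s\tau/(CN^4D)\big)$.
\end{theorem}

The condition on the noise does not involve the iterates. By Gaussian concentration and a union bound, with probability at least $1-\delta$,
\[
\zeta_\tau\le\beta_\tau\Big(\sqrt{2\dim\Z}+2\sqrt{\log(2N(\tau+1)^2/\delta)}\Big)\quad\text{for all }\tau.
\]
For small $b$, the schedule $\beta_\tau=b(\tau+1)^{-1/2}$ is therefore admissible and gives $\F[\rho^\tau]\to0$. This is the decay suggested in \cite{Hua}. The schedule $\beta_\tau=b(\tau+1)^{-3}$ retains the rate $\tau^{-2}$.

A gap can always be produced by randomization. To \emph{jitter a dataset by $\omega$} means to add to each $\xi_i$ an independent multiple of $\theta$, with coefficient uniform on $[-\omega,\omega]$.

\begin{corollary}[Polynomial complexity]\label{cor:poly}
Suppose that $|\xi|+|\Sigma-\Sigma^{-1}|\le D-1$ for all source and target points, and let $\e,\delta,\omega\in(0,1)$. In each case below, use the noise-free scheme with kernel \eqref{eq:kM}, $A=C_0N^4D^3/\Delta$ and $s=1/(C_0A^2)$. Each statement holds with probability at least $1-\delta$.
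\begin{enumerate}
\item[i)] Suppose that distinct target atoms have $\xi$-components at least $\omega$ apart. Draw $\theta$ uniformly, jitter the source by $\omega$, and take $\Delta=\delta\omega/(N^2\sqrt{m+n})$. Then $\rho^\tau\to\varrho$, and $\W(\rho^\tau,\varrho)\le\e$ after $O\big((m+n)N^{21}D^9/(\delta\omega\e)^2\big)$ steps.
\item[ii)] For any target and any $\theta$, jitter both datasets by $\e$ and take $\Delta=\delta\e/N^2$. Then $\rho^\tau$ is within $\W$-distance $2\e$ of the original target after $O\big(N^{16}D^7\log(2ND/\e)/(\delta\e)^2\big)$ steps, whatever $m$ and $n$ are.
\end{enumerate}
Moreover, the loss of any Lipschitz-gradient kernel with constant $L$, in the sense of \cite{Hua}, is at most $2L\W^2$. These bounds thus control every loss covered by their theorem.
\end{corollary}

\subsection{Optimality of the Rate}\label{sec:lower}

When $M<N$, several particles must merge, and a smooth field can merge them only slowly. A related slowdown is known for overparameterized neural networks \cite{XuDu}.

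\begin{proposition}[Lower bound]\label{prop:lower}
Let $k$ be any smooth positive definite kernel on $\Z$, and let $M<N$. If the particles of the noise-free scheme remain distinct and $z_i^\tau\to\bar z_i$ for all $i$, then $\sum_\tau\F[\rho^\tau]^{1/2}=\infty$. In particular, $\F[\rho^\tau]$ is not $O(\tau^{-2-\gamma})$ for any $\gamma>0$. In Theorems~\ref{thm:gauss} and~\ref{thm:main} without noise, distinct particles do remain distinct if $s$ is small enough.
\end{proposition}

\paragraph{Conclusions.} For empirical data, the trajectory hypothesis of \cite{Hua} can be replaced by a choice of kernel made before the algorithm starts. The resulting exponent in $\tau$ is optimal. The powers of $N$ are large and have not been optimized, so the stated parameters are not practical recommendations. Our results concern the optimization problem only, and do not address how useful the intermediate samples are for classification.

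\appendix
\section{Proofs}\label{app}

A \emph{group} is a maximal set $\mathcal I$ of indices that share a target atom. There are $M$ groups, each an interval of indices. In a given Euclidean chart, $p_i$ and $\bar p_i$ are the images of $z_i$ and $\bar z_i$, and $f$ is the function $\mathbf m_\rho-\mathbf m_\varrho$ read in the chart. We put
\[
e_i=p_i-\bar p_i,\qquad W^2=\frac1N\sum_i|e_i|^2,\qquad b_{\mathcal I}=\frac1N\sum_{i\in\mathcal I}e_i,
\]
\[
g_i=\nabla f(p_i)=N\nabla_{p_i}\F,\qquad \|g\|^2=\frac1N\sum_i|g_i|^2.
\]

\subsection{Proofs for Section~\ref{sec:geometry}}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
The map $\chi(\Sigma)=\Sigma-\Sigma^{-1}$ has the smooth inverse $Y\mapsto\frac12(Y+\sqrt{Y^2+4I})$ on $\mS^n$. Its derivative is $V\mapsto V+\Sigma^{-1}V\Sigma^{-1}$. The operator $J_z$ is block diagonal, equal to $A^2$ on the first coordinate and to the identity on $\theta^\perp$. In an eigenbasis of $\Sigma$, it multiplies the matrix entry $(i,j)$ by
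\[
2(\lambda_i+\lambda_j)\Big(1+\frac1{\lambda_i\lambda_j}\Big)^2\ge4 .
\]
So $J_z\succeq I$ everywhere, and $\Psi^{-1}$ is $1$-Lipschitz. If $|w(z)|\le K-1$, all eigenvalues lie in $[1/K,K]$, and the multiplier is at most $16K^3\le16A^2$.

For symmetric $L$ with $|L|\le\frac12$, let $\Sigma_L=(I+L)\Sigma(I+L)$. The Neumann series for $(I+L)^{-1}$ gives
\begin{equation}\label{eq:neumann}
|\chi(\Sigma_L)-\chi(\Sigma)|\le CK|L|,\qquad |\chi(\Sigma_L)-\chi(\Sigma)-\mathrm D\chi(\Sigma)[L\Sigma+\Sigma L]|\le CK|L|^2 .
\end{equation}
In i), the Euclidean blocks of $\delta$ equal those of $-sJ_zg$. Let $H$ be the matrix block of $g$ and $G=H+\Sigma^{-1}H\Sigma^{-1}$. The step uses $L=-2sG$, so $|L|\le8sK^2\le\frac12$. Also $\ip g{J_zg}\ge4\tr(G\Sigma G)\ge4|G|^2/K$, so $|L|^2\le s^2K\ip g{J_zg}$. Now i) follows from \eqref{eq:neumann}. For ii), apply \eqref{eq:neumann} with $|\mathrm L_\Sigma[V]|\le K|V|/2$.
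\end{proof}

\subsection{Proofs and Auxiliary Results for Section~\ref{sec:gauss}}

We use \L ojasiewicz's theorem in the following forms \cite[Theorems~2.2 and~3.2]{AMA}. For a real-analytic function $E$ on a Euclidean space, every bounded trajectory of the gradient flow converges to a critical point. So does every bounded sequence $y^{\tau+1}=y^\tau-s\nabla E(y^\tau)$ that satisfies $E(y^{\tau+1})\le E(y^\tau)-\frac s2|\nabla E(y^\tau)|^2$.

\paragraph{The flow on the line.}

\begin{lemma}\label{lem:line}
For each $N$ there is $\eta_N>0$ with the following property. Let $y_1\le\dots\le y_N$ and $u_1(0)<\dots<u_N(0)$ lie in $[-\eta_N,\eta_N]$. Then the solution of
\[
\dot u_i=-f'(u_i),\qquad f(u)=\frac1N\sum_j\big(e^{-(u-u_j)^2}-e^{-(u-y_j)^2}\big),
\]
satisfies $u_i\to y_i$ for all $i$.
\end{lemma}

\begin{proof}
\emph{Step 1: positive determinants.} Let $Q(u)=-\frac{\dd^2}{\dd u^2}e^{-u^2}$, and let $V$ denote the Vandermonde determinant. The ratio $\det[Q(u_i-v_j)]/(V(u)V(v))$ is a determinant of divided differences, so it extends continuously to coinciding arguments. Since $Q$ is the Fourier transform of a nonzero nonnegative density, the matrix $[\partial_u^i\partial_v^jQ(u-v)]_{u=v=0}$ is a Gram matrix of linearly independent monomials. The ratio is therefore positive at the origin. Choose an open interval $\Omega\ni0$ on which it is positive for all sizes up to $2N$.

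\emph{Step 2: the limit.} The norm $\|f\|_{\mathcal H}$ decreases along the flow and is initially at most $2\sqrt2\,\eta_N$. From $|f(0)|\le\|f\|_{\mathcal H}$ we get $N^{-1}\sum_i(1-e^{-u_i^2})\le2\sqrt2\,\eta_N+\eta_N^2$. For small $\eta_N$, the particles thus stay in a compact subset of $\Omega$, and they converge to a critical point. They follow a common smooth field, so their strict order is preserved at finite times.

From now on $u_i$ and $f$ refer to the limit. If two limits coincide, then $f''\ge0$ there. Otherwise the mean value theorem shows that the gap between the two particles eventually increases. Put
\[
H(v)=\#\{i:u_i\le v\}-\#\{i:y_i\le v\},\qquad P(u)=\int Q(u-v)H(v)\,\dd v=-Nf'(u).
\]
Then $P(u_i)=0$ for all $i$, and $P'(u_i)\le0$ if $u_i$ is repeated. We must show that $H\equiv0$. Suppose not.

\emph{Step 3: $H$ contains the sign pattern of $P$.} Split $\{H\ne0\}$ into consecutive sets $B_0<\dots<B_S$, with $S<2N$, on which $H$ has alternating signs. Let $P_j(u)=\int_{B_j}Q(u-v)|H(v)|\,\dd v$. By Step~1 and multilinearity, $\det[P_j(t_i)]/V(t)$ is positive for $t_i\in\Omega$, including coinciding ones. This holds for the family $P_0,\dots,P_S$ and for $P_1,\dots,P_S$. Hence $P$ has $Z\le S$ zeros $t_1\le\dots\le t_Z$ in $\Omega$, counted with multiplicity. Also $Z\ge1$.

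If $Z=S$, then $P(u)$ is a multiple of the determinant with rows evaluated at $u,t_1,\dots,t_S$, with derivatives at repeated zeros. This determinant is positive for $u<t_1$, and its coefficient of $P_0$ is positive. So the sign of $P$ to the left of $t_1$ is the sign of $H$ on $B_0$. If $Z<S$, we obtain the same agreement by discarding $B_0$ when necessary. In both cases there are $v_0<\dots<v_Z$ at which $H$ strictly alternates in sign, starting with the sign of $P$ to the left of $t_1$.

\emph{Step 4: counting.} Call $j\in\{1,\dots,Z\}$ \emph{falling} if $H(v_{j-1})>0$, and \emph{rising} otherwise. The two types alternate. A simple zero $t_j$ has $P'(t_j)<0$ exactly when $j$ is falling, and a multiple zero has indices of both types. So we can assign to each distinct particle location an index $j$ with $t_j$ at that location, and give repeated locations falling indices. The assignment is strictly increasing.

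The integer-valued function $H$ jumps up only at particles. For each rising $j$, the interval $(v_{j-1},v_j]$ thus contains at least two particles. If $1$ is falling, then $(-\infty,v_0]$ contains a particle. If $Z$ is falling, then $(v_Z,\infty)$ contains a particle. The number of these disjoint intervals exceeds the number of falling indices by one.

To each interval attach the range of indices from that of its first particle to that of its last. Extend the range to $1$ for the left half-line, and to $Z$ for the right half-line. The ranges are disjoint. Each contains a falling index, because a bounded interval holds either a repeated location or two different locations. This is a contradiction.
\end{proof}

\paragraph{Local estimates.} Fix $a\in(0,1]$. Use the chart $p=(B\xi,\sqrt{\alpha_3}\,\Sigma)$, where
\[
B=\big(a^2\theta\theta^\top+\mathrm{diag}(\alpha_1I_m,\alpha_2I_n)\big)^{1/2}.
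\]
Kernel \eqref{eq:kG} becomes $e^{-|p-p'|^2}$. Its feature map $\Gamma$ has bounded derivatives of each order, and $f=N^{-1}\sum_i(\Gamma(p_i)-\Gamma(\bar p_i))$. As $\alpha=(\alpha_1,\alpha_2,\alpha_3)\to0$, we have $\bar p_i\to(a\ell(\bar z_i)\theta,0)$, and these limits differ for different groups.

In this subsection, $c$ and $C$ may depend on $a$, $N$, the dimensions and the target, but not on the small parameters $\alpha$, $s$, $\eta$. Let $\hat e_i$ be the average of $e_j$ over the group of $i$, and put $h_i=\frac12(e_i+\hat e_i)$.

\begin{lemma}\label{lem:localG}
If $\alpha$ and $\eta$ are small enough and $\max_i|e_i|\le\eta$, then
\begin{equation}\label{eq:localG}
\|f\|_{\mathcal H}\ge c\Big(\sum_{\mathcal I}|b_{\mathcal I}|+W^2\Big),\qquad \Big\|\frac1N\sum_i\mathrm D\Gamma(p_i)h_i-f\Big\|_{\mathcal H}\le C\eta\|f\|_{\mathcal H}.
\end{equation}
In particular, $N^{-1}\sum_i\ip{g_i}{h_i}\ge\F$.
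\end{lemma}

\begin{proof}
Let $\bar p_{\mathcal I}$ be the atom of group $\mathcal I$, and let $V_{\mathcal I}=N^{-1}\sum_{i\in\mathcal I}e_i\otimes e_i$. Taylor's formula gives $f=f_0+O(\eta W^2)$ with
\[
f_0=\sum_{\mathcal I}\Big(\mathrm D\Gamma(\bar p_{\mathcal I})[b_{\mathcal I}]+\tfrac12\mathrm D^2\Gamma(\bar p_{\mathcal I})[V_{\mathcal I}]\Big).
\]
The linear map from vectors $b_{\mathcal I}$ and symmetric tensors $V_{\mathcal I}$ to $f_0$ is injective. Indeed, the Fourier transform of $f_0$ is a Gaussian times a sum of distinct exponentials with polynomial coefficients. By continuity at $\alpha=0$, we get $\|f_0\|_{\mathcal H}\ge c\sum_{\mathcal I}(|b_{\mathcal I}|+\tr V_{\mathcal I})$ uniformly for small $\alpha$. This proves the first inequality.

Next, $N^{-1}\sum_{i\in\mathcal I}h_i=b_{\mathcal I}$ and $N^{-1}\sum_{i\in\mathcal I}e_i\otimes h_i=\frac12V_{\mathcal I}+O(\eta|b_{\mathcal I}|)$. Hence
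\[
\frac1N\sum_i\mathrm D\Gamma(p_i)h_i=f_0+O\Big(\eta W^2+\eta\sum_{\mathcal I}|b_{\mathcal I}|\Big),
\]
which proves the second inequality. Pairing with $f$ gives the last claim when $C\eta\le\frac12$.
\end{proof}

\paragraph{For Theorem~\ref{thm:gauss}.}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Choose $a_0\le1$ so that $a_0|\ell|\le\eta_N$ on the target and on all sources in $\mathcal K$. Fix $a\le a_0$. We fix a small $\eta$ first, then $\eta'$, and then $\e$. Since $\nabla_\Sigma f$ is uniformly bounded, the matrices $I-2sG$ are positive definite for small $s$, and the scheme is well defined.

\emph{Step 1: entering a neighborhood.} Take $\eta'<\eta/2$ with $\sqrt2\,\eta'<c\eta^2/(4N)$. At $\alpha=0$, the continuous flow moves only the numbers $u_i=a\ell(z_i)$, and up to a time change it is the flow of Lemma~\ref{lem:line}. So each source has a time $T$ at which $\max_i|e_i|\le\eta'/2$. The vector field is jointly smooth in $(\xi_i,U_i)$ and $\alpha$. For nearby sources and small $\alpha$ and $s$, the Euler iterate of index $\lfloor T/s\rfloor$ therefore has $\max_i|e_i|\le\eta'$. A finite cover of $\mathcal K$ gives a common $\e$.

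\emph{Step 2: staying there.} While $\max_i|e_i|\le\eta$, we have $\sqrt{\alpha_3}|U_i|^2\le C$. On such a set, the first two derivatives of $(\xi,U)\mapsto p$ are bounded uniformly in $\alpha$. For small $s$, each step therefore moves $p_i$ by less than $\eta/2$ and lowers $E=N\F$ by at least $\frac s2|\nabla E|^2$. Thus $\|f\|_{\mathcal H}\le\sqrt2\,\eta'$ persists. By \eqref{eq:localG}, this rules out $\max_i|e_i|\in[\eta/2,\eta]$. So the iterates stay in the neighborhood, and $(\xi_i^\tau,U_i^\tau)$ converges to a critical point of $E$. The limiting covariances might still be singular.

\emph{Step 3: the limiting matrices $G_i$ are positive semidefinite.} Suppose that $G_i$ has a negative eigenvalue. Then $P=I-2sG_i\succ0$ has an eigenvalue above $1$. Let $\Pi$ project onto the eigenvectors with such eigenvalues, and set $q(v)=|\Pi v|^2-|v-\Pi v|^2$. For $\gamma>1$ close to $1$, the form $q(Pv)-\gamma q(v)$ is positive definite. Hence $q(U_i^{\tau+1}v)\ge\gamma\,q(U_i^\tau v)$ for all $v$ and all $\tau$ from some $\tau_1$ on. Since $U_i^{\tau_1}$ is invertible, we can choose $v$ with $q(U_i^{\tau_1}v)>0$. Then $U_i^\tau$ is unbounded, a contradiction.

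At the limit we also have $G_iU_i=0$, and the $\xi$-block of $g_i$ vanishes. Denoting matrix blocks by a superscript $\Sigma$, we conclude that
\begin{equation}\label{eq:KKT}
\ip{g_i}v\le0\qquad\text{whenever}\qquad p_i^\Sigma-v^\Sigma\succeq0 .
\end{equation}

\emph{Step 4: the limit is the target.} All quantities now refer to the limit. We want to use $v=h_i$ in \eqref{eq:KKT}, so we must check that it is allowed. Let $\tilde h_i$ be $h_i$ with its matrix block replaced by $e_i^\Sigma$. This vector is allowed, because $p_i^\Sigma-e_i^\Sigma=\bar p_i^\Sigma\succeq0$. The differences $\tilde h_i-h_i$ sum to zero on each group, so
\[
\Big\|\frac1N\sum_i\mathrm D\Gamma(p_i)(\tilde h_i-h_i)\Big\|_{\mathcal H}\le C\eta\max_i|e_i^\Sigma|.
\]
For $i\in\mathcal I$ we have $0\preceq p_i^\Sigma\preceq\sum_{j\in\mathcal I}p_j^\Sigma=|\mathcal I|\,\bar p_i^\Sigma+Nb_{\mathcal I}^\Sigma$. Hence $|e_i^\Sigma|\le C(\sqrt{\alpha_3}+\|f\|_{\mathcal H})$. Together with \eqref{eq:localG} and \eqref{eq:KKT}, this gives
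\[
0\ge\frac1N\sum_i\ip{g_i}{\tilde h_i}\ge\|f\|_{\mathcal H}\big((1-C\eta)\|f\|_{\mathcal H}-C\eta\sqrt{\alpha_3}\big).
\]
It follows that $|\hat e_i|\le C\|f\|_{\mathcal H}\le C\eta\sqrt{\alpha_3}$. For small $\eta$, this is less than $\sqrt{\alpha_3}\,\lambda_{\min}(\bar\Sigma_i)$. Then
\[
p_i^\Sigma-h_i^\Sigma=\tfrac12\big(p_i^\Sigma+\bar p_i^\Sigma-\hat e_i^\Sigma\big)\succeq0 .
\]
Now \eqref{eq:KKT} and Lemma~\ref{lem:localG} give $\F\le0$, and so $W=0$.

\emph{Step 5: the rate.} Along the iterates, Lemma~\ref{lem:localG} and Cauchy--Schwarz give $\F\le\|g\|W$ and $W^4\le C\F$. Hence $\|g\|^2\ge c\F^{3/2}$. Since $B$ is invertible and $\Sigma_i^\tau\to\bar\Sigma_i\succ0$, eventually $|\nabla E|^2$ dominates a fixed multiple of $\|g\|^2$. So $\F[\rho^{\tau+1}]\le\F[\rho^\tau]-c'\F[\rho^\tau]^{3/2}$ for some $c'>0$, and $\F[\rho^\tau]=O(\tau^{-2})$. If $M=N$, then $b_{\{i\}}=e_i/N$, so $W^2\le C\F$ and $\|g\|^2\ge c\F$. The decay is then geometric. Finally, $\W=O(W)$ near the target.
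\end{proof}

\subsection{Proofs and Auxiliary Results for Section~\ref{sec:main}}

Here the chart is $\Psi$, and all constants are absolute. Up to an additive constant,
\[
f(v)=\frac1N\sum_j\big(\varphi(v-\bar p_j)-\varphi(v-p_j)\big),
\]
and
\[
\F=\frac1{N^2}\sum_{i,j}\Big(\varphi(p_i-\bar p_j)-\tfrac12\varphi(p_i-p_j)-\tfrac12\varphi(\bar p_i-\bar p_j)\Big).
\]
Since $|\nabla\varphi|\le1$ and $0\preceq\nabla^2\varphi\preceq I$, we have $|\nabla f|\le2$ and
\begin{equation}\label{eq:smooth}
\F(p+\delta)\le\F(p)+\frac1N\sum_i\Big(\ip{g_i}{\delta_i}+\tfrac12|\delta_i|^2\Big).
\end{equation}
Also $\|k(z,\cdot)-k(z',\cdot)\|_{\mathcal H}^2=2\varphi(\Psi(z)-\Psi(z'))$ and $\varphi(v)\le\min(|v|,|v|^2/2)$. Therefore
\begin{equation}\label{eq:lip}
\F(p)\le\max_i|e_i|,\qquad \F(p+\delta)^{1/2}\le\F(p)^{1/2}+\max_i|\delta_i|.
\end{equation}

\paragraph{A gradient inequality for separated atoms.}

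\begin{lemma}\label{lem:localM}
There are constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $R\ge1$ and $\max_i|e_i|\le R$. Suppose that distinct target atoms are at least $\Lambda\ge C_1MR$ apart in the chart. Put $v_{\mathcal I}=N^{-1}\sum_{i\in\mathcal I}|e_i|^2$ and $\eta_{\mathcal I}=|b_{\mathcal I}|+v_{\mathcal I}/R$. Then
\begin{equation}\label{eq:localM}
\F\ge\frac{c_1}R\sum_{\mathcal I}\eta_{\mathcal I}^2\ge\frac{c_1W^4}{MR^3},\qquad \|g\|\,W\ge\frac1N\sum_i\ip{g_i}{e_i}\ge\frac\F2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_{\mathcal I}=N^{-1}\sum_{i\in\mathcal I}(\delta_{e_i}-\delta_0)$ and $y_{\mathcal{IJ}}=\bar p_{\mathcal I}-\bar p_{\mathcal J}$. Then
\begin{align}
\F&=-\frac12\sum_{\mathcal I,\mathcal J}\iint\varphi(y_{\mathcal{IJ}}+u-u')\,\sigma_{\mathcal I}(\dd u)\,\sigma_{\mathcal J}(\dd u'),\label{eq:sum1}\\
\frac1N\sum_i\ip{g_i}{e_i}&=-\frac12\sum_{\mathcal I,\mathcal J}\iint\ip{u-u'}{\nabla\varphi(y_{\mathcal{IJ}}+u-u')}\,\sigma_{\mathcal I}(\dd u)\,\sigma_{\mathcal J}(\dd u').\label{eq:sum2}
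\end{align}
The second identity is the derivative of the first under a common dilation of the $e_i$. Let $F_{\mathcal I}$ be the term $\mathcal J=\mathcal I$ of \eqref{eq:sum1}.

\emph{Diagonal terms.} We have $\ip v{\nabla\varphi(v)}=\varphi(v)+1-(1+|v|^2)^{-1/2}$. The function $(1+|v|^2)^{-1/2}$ is positive definite, and $\sigma_{\mathcal I}$ has mass zero. So each diagonal term of \eqref{eq:sum2} is at least $F_{\mathcal I}$.

By \eqref{eq:mix}, $F_{\mathcal I}=\frac12\int Q_\lambda\,\nu(\dd\lambda)$, where $Q_\lambda=\iint e^{-\lambda|u-u'|^2}\dd\sigma_{\mathcal I}\,\dd\sigma_{\mathcal I}$. Expanding $e^{2\lambda\ip u{u'}}$ writes $Q_\lambda$ as a sum of squares. Keeping the first two gives
\[
Q_\lambda\ge\Big(\int e^{-\lambda|u|^2}\dd\sigma_{\mathcal I}\Big)^2+2\lambda\Big|\int u\,e^{-\lambda|u|^2}\dd\sigma_{\mathcal I}\Big|^2 .
\]
For $\lambda\in[\frac1{2R^2},\frac1{R^2}]$, the first term is at least $v_{\mathcal I}^2/(16R^4)$, and the second is at least $R^{-2}(|b_{\mathcal I}|-v_{\mathcal I}/R)_+^2$. Hence $\eta_{\mathcal I}\le9R\sqrt{Q_\lambda}$. This range of $\lambda$ has $\nu$-measure at least $cR$, so $F_{\mathcal I}\ge c\,\eta_{\mathcal I}^2/R$.

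\emph{Off-diagonal terms.} For smooth $\psi$, Taylor's formula gives
\[
\Big|\int\psi\,\dd\sigma_{\mathcal I}\Big|\le\eta_{\mathcal I}\Big(\sup_{|u|\le R}\|\mathrm D\psi\|+R\sup_{|u|\le R}\|\mathrm D^2\psi\|\Big).
\]
The function $\varphi+1$ is the Euclidean norm restricted to an affine hyperplane. So $\|\mathrm D^j\varphi(v)\|\le C|v|^{1-j}$ in operator norm for $2\le j\le5$, independently of the dimension. For $\mathcal I\ne\mathcal J$ we have $|y_{\mathcal{IJ}}+u-u'|\ge\Lambda/2$. The derivatives of order $j\in\{2,3,4\}$ of both integrands are thus at most $C\Lambda^{1-j}$. Apply the Taylor bound in $u$ and then in $u'$. Each off-diagonal term is at most $C\eta_{\mathcal I}\eta_{\mathcal J}/\Lambda$ in absolute value. Their total is at most
\[
\frac{CM}\Lambda\sum_{\mathcal I}\eta_{\mathcal I}^2\le\frac{CMR}\Lambda\sum_{\mathcal I}F_{\mathcal I}\le\frac14\sum_{\mathcal I}F_{\mathcal I}
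\]
if $C_1$ is large. So $\F$ lies between $\frac34\sum F_{\mathcal I}$ and $\frac54\sum F_{\mathcal I}$, and \eqref{eq:sum2} is at least $\frac34\sum F_{\mathcal I}$. The remaining inequalities in \eqref{eq:localM} are Cauchy--Schwarz.
\end{proof}

\paragraph{Parameters.} Under the hypotheses of Theorem~\ref{thm:main}, set
\[
r=10D\sqrt N,\quad R=\frac{100N^2r}{c_1},\quad \Lambda=A\Delta,\quad h=sA^2,\quad \tau_0=\Big\lceil\frac{4NAD}h\Big\rceil,\quad \kappa=\frac s{16}\sqrt{\frac{c_1}{MR^3}}.
\]
Let $\e_\tau=CA^2\zeta_\tau$ be the bound of Lemma~\ref{lem:chart}~ii) on the displacement caused by the noise. If $C_0$ is large, then
\begin{equation}\label{eq:par}
h\le1,\qquad R^3\le A^2,\qquad \Lambda\ge\max(200N^2r,\,C_1MR),\qquad s\tau_0\le\frac{5ND}A\le1 .
\end{equation}
Since $\kappa\ge cs/(A\sqrt N)$, we may also assume
\begin{equation}\label{eq:par2}
\e_\tau\le\kappa/4\le s,\qquad 8\e_\tau/\kappa\le A^4\zeta_\tau/s .
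\end{equation}

\paragraph{The sorting phase.}

\begin{lemma}\label{lem:sort}
The scheme is well defined up to step $\tau_0$, and $\max_i|e_i|\le2r$ at that step.
\end{lemma}

\begin{proof}
\emph{Step 1: $w$ barely moves.} While $|w(z_i^\tau)|\le2D$, Lemma~\ref{lem:chart} applies with $K=4D$ before and after the noise. So $w$ moves by at most $CD^3s$ per step. In $\tau_0$ steps it moves by at most $CND^4/A\le D$. By induction, $|w(z_i^\tau)|\le2D$ for all $\tau\le\tau_0$.

\emph{Step 2: the first coordinate.} Let $a_i$ and $\bar a_i$ be the first coordinates of $p_i$ and $\bar p_i$. Define $S(v)=\operatorname{sign}v_1$ if $|v_1|>r$, and $S(v)=\partial_1\varphi(v)$ otherwise. Then $|S|\le1$ and $S(0)=0$. On all differences of particles and atoms, Step~1 gives
\[
|S-\partial_1\varphi|\le\frac{1+16D^2}{2r^2}\le\frac{17}{200N}.
\]
The noise changes $(a_i^{\tau+1}-a_i^\tau)/h$ by at most $2\e_\tau+\e_\tau/h\le3/A^2$. Hence
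\begin{equation}\label{eq:vel}
\Big|\frac{a_i^{\tau+1}-a_i^\tau}h-\frac1N\sum_jS(p_i-p_j)+\frac1N\sum_jS(p_i-\bar p_j)\Big|\le\frac1{4N}.
\end{equation}
In particular, $a_i$ moves by at most $2h$ per step.

Call a time \emph{ordered} if $a_j-a_i>r$ for all $i<j$ in different groups. At an ordered time, if the group of $i$ is $\{i_0+1,\dots,i_1\}$, then
\[
2i_0+1-N\le\sum_jS(p_i-p_j)\le2i_1-1-N .
\]
On the other hand, $\sum_jS(p_i-\bar p_j)$ is at most $2i_0-N$ if $a_i<\bar a_i-r$, and at least $2i_1-N$ if $a_i>\bar a_i+r$. With \eqref{eq:vel}, we obtain two facts about a step taken at an ordered time.
\begin{enumerate}
\item[(a)] If $|a_i-\bar a_i|>r$, then $a_i$ moves toward $\bar a_i$ by at least $h/(2N)$.
\item[(b)] If $i<j$ lie in different groups and $[a_i-r,a_j+r]$ contains no target coordinate, then $a_j-a_i$ grows by at least $h/N$. Indeed, the two target sums agree, and the two particle sums differ by at least $2$.
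\end{enumerate}

\emph{Step 3: all times up to $\tau_0$ are ordered.} Time $0$ is ordered, with gaps at least $\Lambda$. Suppose that $T\le\tau_0$ is the first time that is not, and let $i<j$ be an offending pair. At time $T-1$ their gap is at most $r+4$, and it then decreases. By (b), both $a_i^{T-1}$ and $a_j^{T-1}$ lie within $3r$ of some target coordinate $y$. Since $\bar a_i<\bar a_j$, either $\bar a_j>y$ or $\bar a_i<y$. By reflection we may assume the former, so $\bar a_j\ge y+\Lambda$.

Consider the times $0\le t\le T-1$ whose lag $b=h(T-1-t)$ is at most $50N^2r$. At these times, both particles are within $103N^2r$ of $y$. So no other target coordinate lies in $[a_i-r,a_j+r]$, and (a) applies to $j$. It gives $a_j^t\le y+3r-b/(2N)$. This is less than $y-r$ when $b>8Nr$, and then (b) applies. In each of the remaining steps the gap shrinks by at most $4h$. Summing backward from $T-1$ yields
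\[
a_j^t-a_i^t\le r+4+32Nr-\frac{(b-8Nr)_+}N .
\]
The right side is less than $\Lambda$, so $t=0$ is not among these times. Hence one of them has $b\ge50N^2r-1$. At that time the gap is less than $r$, which contradicts the choice of $T$.

\emph{Step 4: arrival.} Initially $|a_i-\bar a_i|\le2AD$. By (a), this distance reaches $[0,r+2]$ within $\tau_0$ steps and stays there. With Step~1, $|e_i|\le r+2+3D\le2r$.
\end{proof}

\paragraph{For Theorem~\ref{thm:main}.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $q_\tau=\F[\rho^\tau]^{1/2}$ and $\psi(q)=q/(1+\kappa q)$.

\emph{Step 1: one iteration.} Suppose that $\max_i|e_i|\le R/2$ at a time $\tau\ge\tau_0$. Lemma~\ref{lem:chart} applies with $K=R$ before and after the noise. For large $C_0$, it shows that each particle moves by at most $2$ in the chart. So Lemma~\ref{lem:localM} applies both to the perturbed configuration $\tilde p$ and to the next iterate.

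Let $\tilde\F$ and $\tilde g_i$ be the loss and the gradients at $\tilde p$. The scheme uses instead $\hat g_i=\nabla f(\tilde p_i)$, where $f$ is built from the unperturbed particles. Since $\nabla\varphi$ is $1$-Lipschitz, $|\hat g_i-\tilde g_i|\le\e_\tau$. Write $J_i=J_{\tilde z_i}$. By \eqref{eq:smooth}, Lemma~\ref{lem:chart} and $sA^2\le1/C_0$,
\begin{align}
\F[\rho^{\tau+1}]&\le\tilde\F+\frac sN\sum_i\Big(-\ip{\tilde g_i}{J_i\hat g_i}+\tfrac12\ip{\hat g_i}{J_i\hat g_i}\Big)\notag\\
&=\tilde\F+\frac s{2N}\sum_i\Big(-\ip{\tilde g_i}{J_i\tilde g_i}+\ip{\hat g_i-\tilde g_i}{J_i(\hat g_i-\tilde g_i)}\Big)\notag\\
&\le\tilde\F-\frac s2\|\tilde g\|^2+\e_\tau^2 .\label{eq:descent}
\end{align}
By \eqref{eq:localM}, $\frac s2\|\tilde g\|^2\ge2\kappa\tilde\F^{3/2}$. Since $1-2x\le(1+x)^{-2}$ for $x\ge0$, we get $q_{\tau+1}\le\psi(\tilde\F^{1/2})+\e_\tau$. The function $\psi$ is increasing and $1$-Lipschitz, so \eqref{eq:lip} gives
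\begin{equation}\label{eq:rec}
q_{\tau+1}\le\psi(q_\tau)+2\e_\tau .
\end{equation}

\emph{Step 2: solving the recursion.} Suppose that \eqref{eq:rec} holds at times $\tau_1,\dots,\tau-1$, and let $\bar\e$ be the largest $\e_t$ over these times. By \eqref{eq:par2}, the number $q_*=2\sqrt{\bar\e/\kappa}$ is at most $1$, and it satisfies $\psi(q_*)+2\bar\e\le q_*$. Since $\psi$ is increasing and subadditive, induction gives
\begin{equation}\label{eq:solved}
q_\tau\le\frac{q_{\tau_1}}{1+\kappa(\tau-\tau_1)q_{\tau_1}}+2\sqrt{\bar\e/\kappa}.
\end{equation}

\emph{Step 3: confinement.} Lemma~\ref{lem:sort} and \eqref{eq:lip} give $\max_i|e_i|\le R/2$ and $\F\le2r$ at time $\tau_0$. Suppose that $\max_i|e_i|\le R/2$ at times $\tau_0,\dots,\tau$. Then \eqref{eq:solved} gives $\F[\rho^{\tau+1}]\le(\sqrt{2r}+1)^2\le5r$. If some $|e_i|$ exceeded $R/2$ at time $\tau+1$, its group would have $\eta_{\mathcal I}\ge R/(4N)$. Then \eqref{eq:localM} would give $\F\ge c_1R/(16N^2)>5r$. So the hypothesis of Step~1 holds for all $\tau\ge\tau_0$.

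\emph{Step 4: conclusion.} For $s\tau\ge2$, take $\tau_1=\lceil\tau/2\rceil$. Then $\tau_1\ge\tau_0$ and $\tau-\tau_1\ge\tau/3$, so \eqref{eq:solved} gives
\[
\F[\rho^\tau]\le\frac{18}{(\kappa\tau)^2}+\frac{8\bar\e}\kappa .
\]
The first bound in \eqref{eq:rate} follows from $MR^3\le CN^9D^3$ and \eqref{eq:par2}. The second follows from \eqref{eq:localM}, since $\W\le W$ by Lemma~\ref{lem:chart}.

If $M=N$, then $\eta_{\{i\}}\ge|e_i|/N$. So \eqref{eq:localM} gives $\F\ge c_1W^2/(NR)$ and $\|g\|^2\ge c_1\F/(4NR)$. Without noise, \eqref{eq:descent} then yields $\F[\rho^\tau]\le2r\exp\big(-c_1s(\tau-\tau_0)/(8NR)\big)$. Since $\tau-\tau_0\ge\tau/2$ and $NR\le CN^4D$, this is the last claim.
\end{proof}

\paragraph{For Corollary~\ref{cor:poly}.}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
After jittering by $\omega$, two given points have projections within $\Delta$ of each other with probability at most $\Delta/\omega$. For uniform $\theta$ and $|v|\ge\omega$, we have $\mathbb P(|\ip\theta v|<\Delta)\le\Delta\sqrt{m+n}/\omega$. Each dataset has fewer than $N^2/2$ pairs. In both cases, a union bound gives \eqref{eq:data} with probability at least $1-\delta$.

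Now $1/s=O(N^8D^6/\Delta^2)$. In i), by \eqref{eq:rate} it suffices that $s\tau\ge CN^9D^3/\e^2$. In ii), the jittered target has $N$ distinct atoms and is within $\e$ of $\varrho$. By the geometric bound, it suffices that $s\tau\ge CN^4D\log(2ND/\e)$.

Finally, a Lipschitz-gradient kernel $k'$ satisfies
\[
\big|k'(\exp_zu,\exp_zv)-k'(z,z)-\ip{\widetilde\nabla_d^1k'(z,z)}{u+v}_z\big|\le L\big(\|u\|_z^2+\|v\|_z^2\big)
\]
for $v\in\{0,u\}$. Any $z'\in\Z$ equals $\exp_zu$ for some $u$ with $\|u\|_z=d(z,z')$. Combining the two choices of $v$ gives $\|k'(z,\cdot)-k'(z',\cdot)\|^2\le4L\,d(z,z')^2$ in the RKHS of $k'$. Integrating against an optimal coupling bounds the loss by $2L\W^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Two particles $i\ne j$ converge to the same atom. Take a compact convex neighborhood of this atom in the coordinates $(\xi,\Sigma)$. By the reproducing property for derivatives \cite[Corollary~4.36]{SC}, the first two derivatives of any $f\in\mathcal H$ are bounded there by $C\|f\|_{\mathcal H}$. For large $\tau$, the update map therefore differs from the identity by a map with Lipschitz constant $C\F[\rho^\tau]^{1/2}$. Hence
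\[
|z_i^{\tau+1}-z_j^{\tau+1}|\ge\big(1-C\F[\rho^\tau]^{1/2}\big)\,|z_i^\tau-z_j^\tau| .
\]
If $\sum_\tau\F[\rho^\tau]^{1/2}$ were finite, this distance would stay bounded away from zero.

For the last claim, fix the kernel. The proofs above confine the iterates to a compact convex set that does not depend on $s$. It lies in $\R^{m+n}\times\mS^n$ for Theorem~\ref{thm:gauss} and in $\Z$ for Theorem~\ref{thm:main}, and the kernel is smooth on it. There the update map is the identity plus a map with Lipschitz constant $O(s)$, so it is injective for small $s$.
\end{proof}

\end{document}
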